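# THE COST OF INEXACT SOLVES IN PRECONDITIONED NON-HERMITIAN EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex matrix of order $n$ whose eigenvalue of smallest modulus is simple and has relative gap $\gamma\le 1/4$ in a basis of bounded condition number. Let $P$ be a black-box preconditioner with $\|I-AP^{-1}\|\le\theta\le 1/2$. It is shown that the best transpose-free randomized method needs, in the worst case, a number of preconditioned products of exact order
$$\frac1\gamma\left[\left(1+\frac{\ln(1/\gamma)}{\ln(1/\theta)}\right)\ln n+\ln\frac1\varepsilon\right]$$
to compute the eigenvector to accuracy $\varepsilon$, provided that $n$ is large and that $1/\gamma$ and $\ln(1/\varepsilon)$ are at most a small power of $n$. Hence no tuning, recycling or subspace acceleration can match the cost of exact inverse iteration up to a gap-independent factor. The loss is confined to the search for the eigenvector. Once the eigenvector is known to within a small multiple of $\gamma^2$, a gap-independent number of inner iterations per outer step suffices.

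**Key words.** Eigenvalue approximation, inexact inverse iteration, preconditioning, inner-outer iteration, lower bounds.

**AMS subject classifications.** 65F15, 65F10, 68Q17

## 1. Introduction

Inverse iteration approximates the eigenvector of $A\in\mathbb C^{n\times n}$ associated with the eigenvalue nearest a shift, here taken to be zero, by the recurrence
$$x_i=A^{-1}x_{i-1},\qquad i=1,2,\dots \tag{1.1}$$
From a random start it reaches accuracy $\varepsilon$ in $O(\gamma^{-1}\ln(n/\varepsilon))$ iterations, where $\gamma$ is the relative gap. For large matrices each solve is replaced by a few inner iterations with a preconditioner $P$. The question behind the theory of such methods is whether this replacement can be made to cost only a constant factor.

Robbé, Sadkane and Spence [18] gave a positive answer for the final stage of the computation. They "tune" the preconditioner by a change of small rank, extending an idea of Freitag and Spence [9], and prove that the number of inner iterations then stays bounded as the outer iteration converges. Their bound depends on the matrix and requires a good approximation to be available. They also suggest that tuning the full Jacobi–Davidson method would give a very efficient eigensolver. This leaves open what the whole computation costs, and how much any such device can achieve.

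In this paper we determine that cost, up to constant factors, for transpose-free methods and a simple, well-conditioned eigenvalue. The precise setting is given in Section 2. If $\|I-AP^{-1}\|\le\theta\le1/2$, $n$ is large, and $1/\gamma$ and $\ln(1/\varepsilon)$ are at most a small power of $n$, the optimal worst-case number of preconditioned products has order
$$\frac{\ln n}{\gamma}\left(1+\frac{\ln(1/\gamma)}{\ln(1/\theta)}\right)+\frac{\ln(1/\varepsilon)}{\gamma}. \tag{1.2}$$
The answer to the question above is therefore negative. At fixed accuracy, the overhead is bounded only if $\theta$ is as small as a power of $\gamma$. On the other hand, the second term of (1.2) carries no overhead at all.

Convergence of inexact inverse iteration was established in [16, 10]. Inner iteration counts have been studied for tuned and polynomial preconditioners [18, 8], for starting guesses built from earlier solves [20], and for residual Arnoldi and Jacobi–Davidson methods [14]. These works analyse particular algorithms. For the smallest eigenvalue of a positive definite matrix, local convergence holds with a preconditioner whose quality is independent of the gap [15]; see also [1]. A worst-case perturbation analysis of (1.1), in the manner of [11], gives global convergence at the price of an overhead of order $\ln(n/(\gamma\varepsilon))/\ln(1/\theta)$.

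Lower bounds for adaptive randomized methods are known for Hermitian eigenvalue problems [19, 3, 2] and for linear systems, including the transpose-free case [5, 4]. They concern products with a single matrix, and so do not measure the cost of inexactness. To our knowledge, the present lower bound is the first to do so for an eigenvalue problem. We take from these works the use of a planted eigenvector and of invariant random matrices.

Section 2 defines the problem and collects some tools. Section 3 contains the upper bounds. Section 4 contains the lower bound, which is the main part of the paper. Section 5 combines them, and also determines the leading constant to within a factor of two in an asymptotic regime.

The mechanism of the lower bound resembles Bode's sensitivity integral in control theory. A method may arrange its solves to be very accurate in some directions, but a determinant identity limits the number of such directions (Lemma 4.2). Jensen's formula then shows that it can amplify the eigenvector quickly only when the argument of the eigenvalue lies in a small part of the circle. Until substantial amplification has occurred, the method cannot learn that argument (Lemma 4.3).

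## 2. Inexact inverse iteration with a black-box preconditioner

Throughout, $0<\gamma\le1/4$, $0<\theta<1$ and $\kappa\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $\mathcal C=\mathcal C(n,\gamma,\theta,\kappa)$ be the set of pairs $(A,P)$ of nonsingular complex matrices of order $n$ such that
$$A=S\begin{pmatrix}\lambda&0\\0&M\end{pmatrix}S^{-1},\qquad |\lambda|\,\|M^{-1}\|\le1-\gamma,\qquad \|S\|\|S^{-1}\|\le\kappa, \tag{2.1}$$
$$\|E\|\le\theta,\qquad E=I-AP^{-1}. \tag{2.2}$$
The wanted eigenvector is $v=Se_1$. The block $M$ may be defective. Condition (2.1) is a quantitative form of the hypothesis of [18, Theorem 3.1] for a single eigenvalue.

In one *step*, a method chooses a vector $x$ and receives, as it prefers, either $(P^{-1}x,\,AP^{-1}x)$ or $(Ax,\,Px)$. An iteration of right-preconditioned GMRES is one step. A *method* is any measurable randomized rule that takes steps adaptively and returns a unit vector $\hat x$. It knows $n,\gamma,\theta,\kappa$, and all other computation is exact and free.

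This covers tuned subspace iteration, with one step for each column of a block product. It also covers inexact Arnoldi and Jacobi–Davidson methods, with arbitrary recycling and low-rank updates of $P$. Products with adjoints are not allowed.

Let $\mathcal T(\varepsilon)$ be the least $T$ for which some method with at most $T$ steps achieves $\sin\angle(\hat x,v)\le\varepsilon$ with probability at least $2/3$ on every pair in $\mathcal C$.

We use the following algorithm for the search phase.

**ALGORITHM 1** (Search). Given $m\ge1$, draw a standard complex Gaussian vector $x_0$. For $i=1,2,\dots$, set $x_i=P^{-1}p_i(E)x_{i-1}$, using one of the rules

- (a) $p_i(E)=\sum_{j<m}E^j$;
- (b) $p_i(E)=\sum_{j<m}E^j+\dfrac{E^{m+J_i}}{(1-\theta)\theta^{J_i}}$, where the $J_i$ are independent and $\mathbb P(J_i=j)=(1-\theta)\theta^j$ for $j\ge0$.

An outer iteration takes $m$ steps with rule (a), and $m+J_i+1$ steps with rule (b). Rule (b) is an unbiased random truncation of the Neumann series, a device that goes back to von Neumann and Ulam [7].

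### 2.1. Notation and preliminaries

Singular values $\sigma_j$ are in decreasing order, and $\ln^+=\max(\ln,0)$. The average over the unit circle is written $\mathbb E_\mu$.

**LEMMA 2.1.** *Let $\rho<1-\gamma$ and $\delta>0$. There is $\delta'>0$ with the following property. Suppose that $B_0=S_0\operatorname{diag}(\mu,M_0)S_0^{-1}$ has order $n$, with $|\mu|=1$, $\|M_0\|\le\rho$ and $\|S_0\|\|S_0^{-1}\|\le7/4$. If $\|A^{-1}-B_0\|\le\delta'$, then $A$ satisfies (2.1) with $\kappa=2$, and $\sin\angle(v,S_0e_1)\le\delta$.*

*Proof.* Let $\mathcal P_0$ and $\mathcal P$ be the spectral projections of $B_0$ and $A^{-1}$ for their dominant eigenvalues. The matrices $B_0$ form a compact set, so $\mathcal P\to\mathcal P_0$ uniformly as $\delta'\to0$. The matrix $S=(\mathcal P\mathcal P_0+(I-\mathcal P)(I-\mathcal P_0))S_0$ block-diagonalizes $A^{-1}$ and tends to $S_0$. The diagonal blocks tend to $\mu$ and $M_0$. ∎

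We need the distribution of a block of a Haar unitary matrix of order $N+d$; see [6]. If $T\le\min(N,d)$, its leading $N\times T$ block has density
$$c_N\det(I-Y^*Y)^{d-T}\quad\text{on }\|Y\|<1,\qquad c_N=\pi^{-NT}\prod_{j=0}^{T-1}\frac{\Gamma(N+d-j)}{\Gamma(d-j)}. \tag{2.3}$$
In particular,
$$c_{N-1}/c_N\ge\pi^T(N+d)^{-T}. \tag{2.4}$$

The next estimate is in the spirit of O. Nevanlinna's value distribution theory for matrices [17].

**PROPOSITION 2.2.** *For every $K\in\mathbb C^{T\times T}$,*
$$\mathbb E_\mu\ln\|(I-\mu K)^{-1}\|\le\sum_j\ln^+\sigma_j(K)+1+\ln T .$$

*Proof.* Put $R=(I-\mu K)^{-1}$. Let $b,c$ be unit vectors with $b^*c\ne0$, and let $B_\perp,C_\perp$ be orthonormal bases of $b^\perp,c^\perp$. By Cramer's rule,
$$|b^*Rc|=\frac{|\det(F_0-\mu F_1)|}{|\det(I-\mu K)|},\qquad F_0=C_\perp^*B_\perp,\quad F_1=C_\perp^*KB_\perp .$$
Here $F_0$ is a nonsingular contraction and $\sigma_j(F_1)\le\sigma_j(K)$. Jensen's formula gives $\mathbb E_\mu\ln|\det(I-\mu K)|\ge0$. It also gives
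$$\exp\mathbb E_\mu\ln|\det(F_0-\mu F_1)|=|\det F_0|\prod_{j\le k}|\lambda_j|,$$
where $\lambda_1,\dots,\lambda_k$ are the eigenvalues of $F_0^{-1}F_1$ outside the unit disk. The product inequalities of Weyl and Horn [12, §3.3] bound the right side by
$$|\det F_0|\prod_{j\le k}\sigma_j(F_0^{-1})\,\sigma_j(F_1)\le\prod_{j\le k}\sigma_j(K).$$
Hence $\mathbb E_\mu\ln|b^*Rc|\le\sum_j\ln^+\sigma_j(K)$.

Now take $b,c$ independent and uniform on the unit sphere. For fixed $x$ we have $\mathbb E\ln|b^*x|=\ln\|x\|-\frac12\sum_{j<T}1/j$. Apply this to $b$, and then to $c$ using $\|Rc\|\ge\|R\|\,|x^*c|$ for a leading right singular vector $x$. We obtain $\mathbb E_{b,c}\ln|b^*Rc|\ge\ln\|R\|-1-\ln T$, and the result follows. ∎

## 3. Convergence analysis

Dividing $A$ and $P$ by $\lambda$ does not change the directions generated by the algorithms of this section. We may therefore assume in the proofs that $\lambda=1$, $\|S^{-1}\|=1$ and $\|S\|\le\kappa$.

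**THEOREM 3.1** (Convergence of Algorithm 1). *Let $(A,P)\in\mathcal C$ and $\vartheta=2\kappa\theta^m/(1-\theta)$.*

*(a) With rule (a) and $\vartheta\le\gamma/16$, for each $k$ we have, with probability at least $7/8$,*
$$\sin\angle(x_k,v)\le 4\kappa\vartheta/\gamma+16\kappa^2\sqrt n\,e^{-\gamma k/2}.$$

*(b) Let $0<\delta\le1/2$ and $k=\lceil\ln(n/\delta)/(2\gamma)\rceil$. With rule (b) and $\vartheta^2\le\delta/k$, we have $\sin\angle(x_k,v)\le2\kappa^2\delta^{1/6}$ with probability $1-O(\delta^{1/3})$, where the implied constant is absolute.*

*Proof.* Let $D=\operatorname{diag}(1,M^{-1})$. Since $P^{-1}=A^{-1}(I-E)$,
$$S^{-1}P^{-1}p_i(E)S=D+\Delta_i,\qquad \Delta_i=DS^{-1}\big((I-E)p_i(E)-I\big)S .$$
Both rules give $\|\Delta_i\|\le\vartheta$, and rule (b) gives $\mathbb E\Delta_i=0$. Put $Z_k=(D+\Delta_k)\cdots(D+\Delta_1)$ and $\tilde x=S^{-1}x_0$. Then $\sin\angle(x_k,v)\le\kappa\sin\angle(Z_k\tilde x,e_1)$. Given $Z_k$, the number $e_1^*Z_k\tilde x$ is complex Gaussian with standard deviation at least $|e_1^*Z_ke_1|/\kappa$. Therefore
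$$\mathbb P\big(|e_1^*Z_k\tilde x|< t\,|e_1^*Z_ke_1|/\kappa\big)\le t^2\qquad(t>0). \tag{3.1}$$

(a) Put $\tau=4\vartheta/\gamma\le1/4$. Since $\vartheta(1+\tau)^2\le\gamma\tau$, each $D+\Delta_i$ maps the cone $\{(\alpha;b):\|b\|\le\tau|\alpha|\}$ into itself. On this cone it multiplies $|\alpha|$ by at least $1-2\vartheta$. Thus $\sin\angle(Z_ke_1,e_1)\le\tau$ and $|e_1^*Z_ke_1|\ge(1-2\vartheta)^k$.

Each factor multiplies areas by at most $\sigma_1\sigma_2\le(1+\vartheta)(1-\gamma+\vartheta)$. Hence
$$\sin\angle(Z_k\tilde x,Z_ke_1)\le\frac{(1+\vartheta)^k(1-\gamma+\vartheta)^k\|\tilde x\|}{\|Z_k\tilde x\|\,\|Z_ke_1\|}.$$
With probability at least $7/8$ we have both $\|\tilde x\|\le4\sqrt n$ and, by (3.1), $\|Z_k\tilde x\|\ge(1-2\vartheta)^k/(4\kappa)$. The claim follows from $(1+\vartheta)(1-\gamma+\vartheta)(1-2\vartheta)^{-2}\le e^{-\gamma+7\vartheta}\le e^{-\gamma/2}$.

(b) We use second moments, as in the analysis of Oja's method [13]. Cross terms vanish in expectation, so
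$$\mathbb E\|Z_ke_1-e_1\|^2\le(1+\vartheta^2)^k-1=O(\delta),\qquad \mathbb E\|e_1^*Z_i\|^2\le(1+\vartheta^2)^i .$$
Let $\Pi=I-e_1e_1^*$ and $b_i=\mathbb E\|\Pi Z_i\|_F^2$. Then
$$b_i\le\big((1-\gamma)^2+\vartheta^2\big)b_{i-1}+\vartheta^2(1+\vartheta^2)^{i-1},\qquad b_0\le n.$$
Since $k\vartheta^2\le\delta$, this gives $b_k=O(ne^{-2\gamma k}+\vartheta^2/\gamma)=O(\delta)$. By Markov's inequality and (3.1), outside an event of probability $O(\delta^{1/3})$ we have
$$\|\Pi Z_k\tilde x\|\le\delta^{1/3},\qquad |e_1^*Z_ke_1|\ge\tfrac12,\qquad |e_1^*Z_k\tilde x|\ge\delta^{1/6}/(2\kappa).$$
Dividing the first bound by the last completes the proof. ∎

### 3.1. Refinement with a gap-independent inner iteration

Starting an inner solve from earlier solutions is a known technique [10, 20]. We combine linear extrapolation with averaging of the outer iterates. The analysis uses the small-gain argument of control theory.

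**ALGORITHM 2** (Refinement). Given $m$, a unit vector $x_0$, and $y_{-1}=y_{-2}$, for $i=0,1,\dots$

1. Set $\hat y_i=2y_{i-1}-y_{i-2}$.
2. Set $y_i=\hat y_i+P^{-1}\sum_{j<m}E^j(x_i-A\hat y_i)$.
3. Set $x_{i+1}=\frac12\big(x_i+y_i/(x_0^*y_i)\big)$.

If the products $Ay_i$ are updated along with the $y_i$, an outer iteration takes $m$ steps.

**THEOREM 3.2.** *There is $c_\kappa>0$, depending only on $\kappa$, with the following property. Let $(A,P)\in\mathcal C$ and $\theta^m\le1/(20\kappa^2)$. If $\sin\angle(x_0,v)$ and $\|x_0-Ay_{-1}\|$ are at most $c_\kappa\gamma^2$, then Algorithm 2 is well defined and $\sin\angle(x_i,v)\le(1-\gamma/8)^i$.*

*Proof.* Constants $C$ depend only on $\kappa$. Let $\epsilon=c_\kappa\gamma^2\le1/2$. Scale $v$ so that $x_0^*v=1$, and put
$$\Pi=I-vx_0^*,\qquad G=\Pi A^{-1},\qquad H=\tfrac12(I+G).$$
Then $\|\Pi\|=\|v\|\le2$. Since $\Pi v=0$,
$$G^j\Pi=\Pi A^{-j}=\Pi S\operatorname{diag}(0,M^{-j})S^{-1},\qquad \|G^j\Pi\|\le2\kappa(1-\gamma)^j .$$
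Let $\beta=1-\gamma/8$. On the range of $\Pi$ the spectral radius of $H$ is less than $\beta$. For $|\zeta|=\beta$ we have $|2\zeta-1|^2=2\beta^2-1+2|\zeta-1|^2$, and so $|2\zeta-1|-(1-\gamma)\ge(\gamma+4|\zeta-1|^2)/8$. Summing a Neumann series gives
$$\|(\zeta I-H)^{-1}\Pi\|\le\frac{32\kappa}{\gamma+4|\zeta-1|^2}\qquad(|\zeta|=\beta). \tag{3.2}$$

Put $z_i=x_i-v$ for $i\ge0$, and $z_{-1}=z_{-2}=0$. Put $r_i=v+z_i-Ay_i$ for $i\ge-2$. Then $\|z_0\|\le2\epsilon$ and $\|r_{-1}\|=\|r_{-2}\|\le3\epsilon$. With $\nabla^2z_i=z_i-2z_{i-1}+z_{i-2}$, the algorithm reads
$$r_i=E^m(\nabla^2z_i+2r_{i-1}-r_{i-2}), \tag{3.3}$$
$$z_{i+1}=\frac12z_i+\frac{G(z_i-r_i)}{2\big(1+x_0^*A^{-1}(z_i-r_i)\big)}=Hz_i+f_i. \tag{3.4}$$
The vectors $z_i$ and $f_i$ lie in the range of $\Pi$. As long as $\kappa\|z_i-r_i\|\le1/2$, the denominator is nonzero and
$$\|f_i\|\le\kappa\|r_i\|+2\kappa^2\|z_i-r_i\|^2 .$$

For a sequence $a$, write $|a|_k^2=\sum_{i=0}^k\beta^{-2i}\|a_i\|^2$. Set $f_i=0$ for $i\ge k$, which does not affect $z_0,\dots,z_k$. Then (3.4) becomes
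$$\sum z_i\zeta^{-i}=(\zeta I-H)^{-1}\Big(\zeta z_0+\sum f_i\zeta^{-i}\Big).$$
The operator $\nabla^2$ corresponds to multiplication by $(1-\zeta^{-1})^2$. Parseval's identity on $|\zeta|=\beta$ and (3.2) give
$$|z|_k\le\frac{32\kappa}{\gamma}\big(2\epsilon+|f|_{k-1}\big),\qquad |\nabla^2z|_k\le9\kappa\big(2\epsilon+|f|_{k-1}\big). \tag{3.5}$$
The second bound does not involve $\gamma$.

Let $s_k=|z|_k+|r|_k$ and $s_{-1}=0$. Suppose that $s_{k-1}\le1/(2\kappa)$. Then $|f|_{k-1}\le\kappa|r|_k+2\kappa^2s_{k-1}^2$, and (3.3) and (3.5) give
$$|r|_k\le\theta^m(9\kappa^2+4)|r|_k+C(\epsilon+s_{k-1}^2).$$
The coefficient of $|r|_k$ on the right is at most $1/2$. Using (3.5) again, we find $C_1\ge\kappa$, depending only on $\kappa$, such that
$$s_k\le\frac{C_1}{\gamma}(\epsilon+s_{k-1}^2).$$
Take $c_\kappa=1/(4C_1^2)$. Induction gives $s_k\le2C_1\epsilon/\gamma\le1/(2\kappa)$ for all $k$. Hence $\sin\angle(x_i,v)\le\|z_i\|\le\beta^i$. ∎

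## 4. A lower bound for all transpose-free methods

Fix a method with at most $T\ge1$ steps, and put
$$\Lambda=\max\{T,\,1/\gamma,\,\ln n\},\qquad m_*=\max\left\{1,\ \frac{\ln\big((1-\theta)/(5\sqrt\gamma)\big)}{\ln(1/\theta)}\right\}. \tag{4.1}$$
Thus $m_*$ is roughly the number of inner iterations that reduce a residual to $\sqrt\gamma$. We also use
$$N=\lfloor n/2\rfloor,\quad d=\lceil\gamma^2N\rceil,\quad \rho=1-\gamma-\gamma^2,\quad \gamma'=\gamma+5\gamma^2,\quad \omega=\Lambda^3N^{-1/2}.$$
In this section implied constants are absolute, and matrix error terms are measured in norm. Except in Theorem 4.4, we assume that
$$N\ge\Lambda^{12}\quad\text{and } n \text{ exceeds a sufficiently large absolute constant.} \tag{4.2}$$
Then $\omega\le\Lambda^{-3}$, so each term $O(\omega)$ below is at most $\gamma^2$. Also $T/d\le\omega$ and $d\le2\gamma^2N$. The number $r=\rho^{-1}(1+d/N)^{1/2}$ satisfies $\ln r\le\gamma+4\gamma^2$.

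### 4.1. Reduction to two matrices

Let $B,W\in\mathbb C^{N\times N}$ with $W$ unitary, let $\eta>0$, and put $F=B(I-\theta W)$. Define
$$P^{-1}=\begin{pmatrix}F&\eta I\\ \eta I&0\end{pmatrix},\qquad A=\begin{pmatrix}I-\theta W&0\\0&I\end{pmatrix}P. \tag{4.3}$$
If $n$ is odd, append the diagonal entry $1/\eta$ to both $A$ and $P$; we omit it from the notation. Condition (2.2) holds, and
$$P=\begin{pmatrix}0&\eta^{-1}I\\ \eta^{-1}I&-\eta^{-2}F\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}B&\eta I\\ \eta(I-\theta W)^{-1}&0\end{pmatrix}. \tag{4.4}$$
As $\eta\to0$, the matrix $A^{-1}$ tends to $\operatorname{diag}(B,0)$.

By (4.3) and (4.4), either kind of step can be answered from the pair $(Wx,Fx)$ for a single $x\in\mathbb C^N$. By linearity, and adding unused queries if necessary, we may assume that the vectors queried are orthonormal: $X=(x_1,\dots,x_T)$.

Let $Q=(q_1,\dots,q_T)$ be obtained from $(I-\theta W)X$ by the Gram–Schmidt process. The method then receives, in this order, $Wx_t$ and $y_t=Bq_t$, for $t=1,\dots,T$. Write
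$$Y=BQ,\qquad K=(Y^*Y)^{-1}Y^*Q,\qquad \Phi=I-\rho^{-2}Y^*Y,$$
and let $\hat x_1$ consist of the first $N$ entries of the output. From now on $W$ is Haar distributed and independent of $B$.

### 4.2. The reference problem

We first run the method on a problem with no planted eigenvalue. Let $B=\rho Z$, where $Z$ is the leading $N\times N$ block of a Haar unitary matrix $U$ of order $N+d$. Denote probabilities for this problem by $\mathbb P_0$.

**LEMMA 4.1.** *With $\mathbb P_0$-probability $1-O(1/\Lambda)$, the following hold:*

1. *$Y^*Y=r^{-2}(I+O(\omega))$ and $\Phi=\frac d{N+d}(I+O(\omega))$;*
2. *$(WX)^*Y=O(\omega)$;*
3. *$(WX)^*X$ and $K$ are within $O(\omega)$ of strictly upper triangular matrices.*

*Proof.* Put $\tilde y_t=U(q_t;0)$, so that $y_t$ is $\rho$ times its upper part. Given all vectors generated earlier, $\tilde y_t$ is uniform on the unit sphere orthogonal to $\tilde y_1,\dots,\tilde y_{t-1}$. Likewise, $Wx_t$ is uniform on the unit sphere orthogonal to the earlier $Wx_s$.

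In particular $(\tilde y_1,\dots,\tilde y_T)$ has the distribution of $G(G^*G)^{-1/2}$, where $G$ is a standard complex Gaussian $(N+d)\times T$ matrix. The matrix $\Phi$ is the Gram matrix of its last $d$ rows. If $G_2$ consists of the last $d$ rows of $G$, then
$$\mathbb E\|G_2^*G_2/d-I\|_F^2=T^2/d\le\Lambda^4/N,$$
and the same bound holds for $G^*G/(N+d)$. Markov's inequality gives assertion 1.

Consider the numbers $(Wx_t)^*y_s$ for all $s,t$, and the numbers $(Wx_t)^*x_s$ and $y_t^*q_s$ for $s\le t$. Each is, up to a factor $\rho$, the inner product of a newly drawn uniform vector with an earlier vector of norm at most one. Its mean square is at most $1/(N-T)$. Markov's inequality, applied to the sum of their squared moduli, gives assertions 2 and 3, since $K=r^2Y^*Q+O(\omega)$. ∎

Call a run *regular* if assertions 1–3 hold. The next lemma is the only place where the inexactness of the preconditioner is used.

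**LEMMA 4.2.** *For a regular run, $\|K\|\le2$ and $\sum_j\ln^+\sigma_j(K)\le\gamma'T/m_*$.*

*Proof.* Let $\widehat Y=Y(Y^*Y)^{-1/2}$. Since $K=(Y^*Y)^{-1/2}\widehat Y^*Q$,
$$\sigma_j(K)\le e^{\gamma'}\sigma_j(\widehat Y^*Q)\le e^{\gamma'}\le2 .$$
Let $\nu$ be the number of singular values of $K$ that exceed one. It suffices to prove $\nu\le T/m_*$, and we may assume $m_*>1$.

There is a subspace of dimension $\nu$ on which $\|\widehat Y^*Qc\|\ge e^{-\gamma'}\|c\|$. For such $c$, the component of $Qc$ orthogonal to the range of $Y$ has norm at most $\sqrt{2\gamma'}\|c\|$. By assertion 2,
$$\|(WX)^*Qc\|\le\big(\sqrt{2\gamma'}+O(\omega)\big)\|c\|.$$
Write $Qc=(I-\theta W)Xc'$. Then $\|c\|\le2\|c'\|$, and
$$(WX)^*Qc=\big((WX)^*X-\theta I\big)c'.$$
The matrix $(WX)^*X$ is a contraction. By assertion 3 it is within $O(\omega)$ of a strictly upper triangular contraction $G$. Since $2\gamma'\le4.5\gamma$, we conclude that
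$$\|(G-\theta I)c'\|\le5\sqrt\gamma\,\|c'\| \tag{4.5}$$
on a subspace of dimension $\nu$.

Now consider $\Theta=(G-\theta I)(I-\theta G)^{-1}$. It is a contraction, because
$$\|(I-\theta G)x\|^2-\|(G-\theta I)x\|^2=(1-\theta^2)\big(\|x\|^2-\|Gx\|^2\big)\ge0 .$$
Since $G$ is nilpotent, $|\det\Theta|=\theta^T$. By (4.5) and $\|(I-\theta G)c'\|\ge(1-\theta)\|c'\|$, at least $\nu$ singular values of $\Theta$ are at most $5\sqrt\gamma/(1-\theta)$. Therefore
$$\theta^T\le\left(\frac{5\sqrt\gamma}{1-\theta}\right)^{\nu},$$
which is the required bound. ∎

### 4.3. Planting an eigenvalue

Let $g,h\in\mathbb C^N$ be standard complex Gaussian vectors. Put $u=g/\|g\|$, and let $U_\perp$ be an orthonormal basis of $u^\perp$. Let $Z'$ be the leading block of order $N-1$ of a Haar unitary matrix of order $N-1+d$. Take $g,h,Z',W$ independent. For $|\mu|=1$ and $\xi>0$, define
$$B=\mu uu^*+\rho\,U_\perp Z'U_\perp^*+\frac{\xi}{\|g\|}uh^* . \tag{4.6}$$
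The last term serves only to give $Y$ a density conditionally on $g$, and we shall let $\xi\to0$. Denote probabilities for this problem by $\mathbb P_{\mu,\xi}$.

**LEMMA 4.3.** *Condition on $W$ and on the random choices of the method, and fix $\mu$. Put $R=(I-\mu K)^{-1}$. Let $\mathcal G$ be the set of $Y$ for which the run is regular, $R$ exists, and $\|R\|\le N^{1/4}\Lambda^{-3}$. Then*
$$\liminf_{\xi\to0}\ \mathbb P_{\mu,\xi}\big(|u^*\hat x_1|<\tfrac12\big)\ge\big(1-O(1/\Lambda)\big)\,\mathbb P_0(\mathcal G).$$

*Proof.* The vector $q_t$ is now a function of $y_1,\dots,y_{t-1}$, and $\hat x_1$ is a function of $Y$. The conditional law of $y_t$ given the earlier replies is thus the same as if $Q$ had been fixed in advance. By the chain rule, the density of $Y$ is its density for fixed $Q$, evaluated at $Q=Q(Y)$.

For the reference problem, (2.3) gives the density
$$f_0(Y)=c_N\rho^{-2NT}(\det\Phi)^{d-T}.$$
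For the planted problem, fix $g$ and put
$$a=Q^*u,\qquad b=Y^*g,\qquad s=b-\bar\mu Q^*g .$$
For fixed $Q$ we have $s=\xi Q^*h$, which is independent of $U_\perp^*Y=\rho Z'U_\perp^*Q$. The matrix $U_\perp^*Q$ has Gram matrix $I-aa^*$. Applying (2.3) after orthonormalizing its columns, we obtain the conditional density
$$f_\xi(Y\mid g)=\left(\frac{\|g\|^2}{\pi\xi^2}\right)^{T}e^{-\|s\|^2/\xi^2}\;\frac{c_{N-1}\,\rho^{-2(N-1)T}}{(1-\|a\|^2)^{N+d-T-1}}\,\det\left(\Phi-aa^*+\frac{bb^*}{\rho^2\|g\|^2}\right)^{d-T}.$$
This holds wherever $\|a\|<1$ and the last matrix is positive definite, and we use only that region. The probability in the lemma is at least $\int_{\mathcal G}L_\xi f_0\,dY$, where
$$L_\xi(Y)=\int\pi^{-N}e^{-\|g\|^2}\,\frac{f_\xi(Y\mid g)}{f_0(Y)}\,\mathbf 1\{|u^*\hat x_1|<\tfrac12\}\,dg .$$
By Fatou's lemma it suffices to prove $\liminf L_\xi\ge1-O(1/\Lambda)$ on $\mathcal G$.

Fix $Y\in\mathcal G$ and write $g=w+Y(Y^*Y)^{-1}b$, with $w$ orthogonal to the range of $Y$. Then
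$$s=(I-\mu K)^*b-\bar\mu Q^*w,\qquad dg=\frac{|\det R|^2}{\det(Y^*Y)}\,dw\,ds .$$
Substitute $s=\xi s'$ and apply Fatou's lemma again. In the limit $s=0$, so
$$b=\bar\mu R^*Q^*w=\bar\mu\|g\|a .$$
The matrix in the determinant becomes $\Phi+(\rho^{-2}-1)aa^*$, which is positive definite. Using (2.4), we obtain
$$\liminf_{\xi\to0}L_\xi\ge\frac{\rho^{2T}|\det R|^2}{(N+d)^T\det(Y^*Y)}\ \mathbb E_w\Big[\|g\|^{2T}e^{\Psi}\,\mathbf 1\{\|a\|<1,\ |u^*\hat x_1|<\tfrac12\}\Big]. \tag{4.7}$$
Here $w$ is standard Gaussian on the orthogonal complement of the range of $Y$, and
$$\Psi=-b^*(Y^*Y)^{-1}b-(N+d-T-1)\ln(1-\|a\|^2)+(d-T)\ln\big(1+(\rho^{-2}-1)a^*\Phi^{-1}a\big).$$

By the inequalities of Markov and Chebyshev, with probability $1-O(1/\Lambda)$ the vector $w$ satisfies
$$\|Q^*w\|\le\Lambda,\qquad |w^*\hat x_1|^2\le\Lambda,\qquad \big|\|w\|^2-N\big|\le\omega N .$$
For such $w$ we have $\|b\|\le N^{1/4}\Lambda^{-2}$ and $\|g\|^2=N(1+O(\omega))$. Both $\|a\|$ and $|u^*\hat x_1|$ are $O(N^{-1/4})$, so the indicator in (4.7) equals one.

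Put $t=(N+d)\|b\|^2/N$. We use assertion 1 of Lemma 4.1, together with $-\ln(1-x)\ge x$ and $\ln(1+x)\ge x-x^2/2$. The three terms of $\Psi$ are at least, respectively,
$$-\rho^{-2}t-O(\omega t),\qquad t-O(\omega t),\qquad (\rho^{-2}-1)t-O(\omega t+t^2/d).$$
The leading terms cancel. Since $t\le2N^{1/2}\Lambda^{-4}$, it follows that $\Psi\ge-O(1/\Lambda)$. Assertion 1 also gives
$$\frac{\rho^{2T}\|g\|^{2T}}{(N+d)^T\det(Y^*Y)}=1+O(T\omega)=1+O(1/\Lambda).$$

Finally, let $K_0$ be strictly upper triangular with $K-K_0=O(\omega)$. Since $\det(I-\mu K_0)=1$,
$$|\det R|=\big|\det\big(I+\mu R(K-K_0)\big)\big|\ge1-O(T\|R\|\omega)\ge1-O(1/\Lambda).$$
Inserting these estimates in (4.7) proves the lemma. ∎

The three lemmas and Proposition 2.2 now give the main lower bound.

**THEOREM 4.4.** *There is an absolute constant $C$ such that the following holds for all $n\ge2$, $0<\gamma\le1/4$, $0<\theta<1$ and $\kappa\ge2$. If a method with at most $T\ge1$ steps achieves $\sin\angle(\hat x,v)\le1/2$ with probability at least $p$ on every pair in $\mathcal C$, then, with $\Lambda$ and $m_*$ as in (4.1),*
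$$p\le\frac{4(\gamma+5\gamma^2)\,T/m_*+C\ln\Lambda}{\ln n}. \tag{4.8}$$

*Proof.* If (4.2) fails, the right side exceeds one for a suitable $C$. So assume (4.2).

Take $B$ from (4.6) and $(A,P)$ from (4.3). By Lemma 2.1 we can fix $\eta>0$, independently of $\mu$, with the following property. With probability tending to one as $\xi\to0$, the pair $(A,P)$ belongs to $\mathcal C$ and $\sin\angle(v,(u;0))\le1/2$. In that event, success of the method implies $|u^*\hat x_1|\ge1/2$. Hence, for every $\mu$,
$$\limsup_{\xi\to0}\mathbb P_{\mu,\xi}\big(|u^*\hat x_1|<\tfrac12\big)\le1-p .$$
Apply Lemma 4.3, and average over $W$, the random choices of the method and $\mu$, using Fatou's lemma. Together with Lemma 4.1, this gives
$$p\le O(1/\Lambda)+\mathbb E_\mu\mathbb P_0\big(\text{the run is regular and }\|(I-\mu K)^{-1}\|>N^{1/4}\Lambda^{-3}\big).$$

Under $\mathbb P_0$ the matrix $K$ does not depend on $\mu$, so we may fix a regular run and average over $\mu$ first. Since $\|K\|\le2$, the function $\ln(3\|(I-\mu K)^{-1}\|)$ is nonnegative. By Proposition 2.2 and Lemma 4.2, its mean is at most
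$$x=\gamma'T/m_*+1+\ln(3T).$$
By Markov's inequality, the proportion of $\mu$ for which the resolvent exceeds $N^{1/4}\Lambda^{-3}$ is at most $x/(\frac14\ln n-y)$, where
$$y=\tfrac14\ln n-\ln(3N^{1/4}\Lambda^{-3}).$$
We have $0\le y<\frac14\ln n$ and $y=O(\ln\Lambda)$. Now use $\min\{1,x/(L-y)\}\le(x+y)/L$ with $L=\frac14\ln n$. Since $1/\Lambda\le1/\ln n$, (4.8) follows. ∎

### 4.4. Dependence on the accuracy

The remaining term of (1.2) is present even with exact solves. The argument is of the usual Krylov type; compare [4].

**PROPOSITION 4.5.** *Assume (4.2). If a method with at most $T$ steps achieves $\sin\angle(\hat x,v)\le\varepsilon$ with probability at least $2/3$ on every pair in $\mathcal C$, then*
$$T+2\ge\frac1{2\gamma}\ln\frac{\gamma^{3/2}}{16\varepsilon}.$$

*Proof.* We may assume $\varepsilon\le1/8$. Let $U$ be Haar unitary of order $N-1$, and let $e$ be a fixed unit vector. Use (4.3) with $\theta W$ replaced by zero and
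$$B=\begin{pmatrix}1&0\\ \gamma e/4&\rho U\end{pmatrix}.$$
Each step can be answered by one product with $U$. The dominant eigenvector of $B$ is $(1;z)$, where $(I-\rho U)z=\gamma e/4$ and $\|z\|\le1/4$. The matrix $\left(\begin{smallmatrix}1&0\\z&I\end{smallmatrix}\right)$ block-diagonalizes $B$ and has condition number at most $25/16$.

By Lemma 2.1, for small $\eta$ the pair is in $\mathcal C$ and a successful output satisfies $\sin\angle(\hat x,(1;z;0))\le2\varepsilon$. Dividing $\hat x$ by its first entry gives $z$ with error at most $4\varepsilon$. After rescaling, the method has found $\hat z$ with
$$\|e-(I-\rho U)\hat z\|\le32\varepsilon/\gamma. \tag{4.9}$$
Allowing $T'=T+1$ products, we may assume that the queries $x_1,\dots,x_{T'}$ are orthonormal and that $\hat z$ lies in their span.

Put $y_t=Ux_t$ and define
$$\mathcal V_0=\operatorname{span}\{e\},\qquad \mathcal V_t'=\mathcal V_{t-1}+\operatorname{span}\{x_t\},\qquad \mathcal V_t=\mathcal V_t'+\operatorname{span}\{y_t\}.$$
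As in Lemma 4.1, with probability at least $9/10$ the projection of each $y_t$ on $\mathcal V_t'$ has norm at most $\beta$, where $\beta^2=20T'^2/(N-T')$. By (4.2), $\beta\sqrt{T'}\le\gamma^2$. Fix a run in which this and (4.9) both hold.

Define a linear functional $\ell$ by $\ell(e)=1$ and the following extensions. Extend it from $\mathcal V_{t-1}$ to $\mathcal V_t'$ by zero on the orthogonal complement of $\mathcal V_{t-1}$. Then extend it to $\mathcal V_t$ by $\ell(y_t)=\ell(x_t)/\rho$.

Let $L_t$ be the norm of $\ell$ on $\mathcal V_t$, and let $n_t$ be a unit vector in $\mathcal V_t$ orthogonal to $\mathcal V_t'$. Then $L_t^2=1+\sum_{s\le t}|\ell(n_s)|^2$. For $s\le t$,
$$|\ell(n_s)|\le\frac{|\ell(x_s)|/\rho+\beta L_{t-1}}{\sqrt{1-\beta^2}},$$
and Bessel's inequality gives $\sum_{s\le t}|\ell(x_s)|^2\le L_{t-1}^2$. Hence
$$L_t^2\le1+\frac{(\rho^{-1}+\gamma^2)^2}{1-\gamma^4}L_{t-1}^2\le1+e^{4\gamma}L_{t-1}^2,\qquad L_{T'}^2\le\frac{e^{4\gamma(T+2)}}{4\gamma}.$$
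The functional $\ell$ vanishes on every $(I-\rho U)x_t$, so it takes the value one on the residual in (4.9). Thus $32\varepsilon/\gamma\ge1/L_{T'}$, which gives the assertion. ∎

## 5. The cost of the whole computation

**THEOREM 5.1.** *There are absolute constants $c>0$ and $n_0$ such that, for*
$$n\ge n_0,\qquad n^{-c}\le\gamma\le\tfrac14,\qquad 0<\theta\le\tfrac12,\qquad e^{-n^c}\le\varepsilon\le\tfrac12,\qquad\kappa\ge2,$$
*we have*
$$\mathcal T(\varepsilon)\asymp\frac1\gamma\left[\left(1+\frac{\ln(1/\gamma)}{\ln(1/\theta)}\right)\ln n+\ln\frac1\varepsilon\right]. \tag{5.1}$$
*The constant in the lower bound is absolute, and the constant in the upper bound depends only on $\kappa$.*

*Proof.* For the upper bound, run Algorithm 1 with rule (a), taking $\vartheta$ at most a sufficiently small multiple of $\gamma^3$. This requires $m=O(1+\ln(1/\gamma)/\ln(1/\theta))$. By Theorem 3.1, $O(\gamma^{-1}\ln n)$ outer iterations give $\sin\angle(x_k,v)\le c_\kappa\gamma^2$ with probability at least $7/8$.

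Normalize this vector and compute $y_{-1}$ by one further solve, in $O(m)$ steps. By Theorem 3.2, $\lceil8\gamma^{-1}\ln(1/\varepsilon)\rceil$ iterations of Algorithm 2 complete the computation. Each takes $O(\ln\kappa)$ steps.

For the lower bound, take a method that attains $\mathcal T(\varepsilon)$, and let $T=\max\{1,\mathcal T(\varepsilon)\}$. For large $n_0$ the right side of (5.1) is at most $n^{3c}$, so we may assume $\Lambda\le n^{3c}$. Choose $c$ so small that (4.2) holds and $3cC\le1/3$, with $C$ from Theorem 4.4. That theorem, with $p=2/3$, gives
$$T\ge\frac{m_*\ln n}{27\gamma}.$$
In particular $T>1$, so $T=\mathcal T(\varepsilon)$. For $\theta\le1/2$ we have $m_*\asymp1+\ln(1/\gamma)/\ln(1/\theta)$, which accounts for the first term. Proposition 4.5 gives $\gamma^{-1}\ln(1/\varepsilon)\le2T+O(\gamma^{-1}\ln n)=O(T)$, which accounts for the second. ∎

The next result estimates the constant, for every fixed $\theta<1$.

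**THEOREM 5.2.** *Fix $0<\theta<1$, $\kappa\ge2$ and $0<\varepsilon\le1/2$. Let $n\to\infty$ and $\gamma\to0$ so that $\ln\ln n=o(\ln(1/\gamma))$ and $\ln(1/\gamma)=o(\ln n)$. Put*
$$T_*=\frac{\ln n}{2\gamma}\cdot\frac{\ln(1/\sqrt\gamma)}{\ln(1/\theta)}.$$
*Algorithm 1 with rule (b) reaches accuracy $\varepsilon$ within $(1+o(1))T_*$ steps, with probability $1-o(1)$ on every pair in $\mathcal C$. Any method that reaches accuracy $\varepsilon$ with probability at least a fixed $p>0$ on every pair in $\mathcal C$ needs at least $(p/2-o(1))T_*$ steps.*

*Proof.* In Theorem 3.1(b) take $\delta=1/\ln n$ and the least admissible $m$. Then
$$k\sim\frac{\ln n}{2\gamma},\qquad m\sim\frac{\ln(1/\sqrt\gamma)}{\ln(1/\theta)}.$$
The number of steps is $k(m+1)+\sum_{i\le k}J_i$. The last sum has mean $k\theta/(1-\theta)$, so it is at most $k\sqrt m$ with probability $1-o(1)$.

For the lower bound we may assume $T\le T_*$. Then $\ln\Lambda=o(\ln n)$ and $m_*\sim\ln(1/\sqrt\gamma)/\ln(1/\theta)$, and (4.8) gives the claim. ∎

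The first factor of $T_*$ is the usual iteration count for exact inverse iteration from a random start. The second is the number of inner iterations needed to reach the tolerance $\sqrt\gamma$. In this regime, therefore, a search with unbiased solves of that tolerance is within a factor $2+o(1)$ of the best method that succeeds with probability tending to one. We have not closed this factor of two.

The lower bounds are worst-case statements about complex matrices and black-box, transpose-free methods. They make no claim about Hermitian problems, about methods that use $A^*$ and $P^{-*}$, or about methods that build a better preconditioner from the entries of $A$. The upper bounds concern one simple eigenvalue, in exact arithmetic.
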